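# Sharp and tightened sensitivity bounds for average derivative effects of one or more exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies often involve several continuous exposures, any of which may be confounded. Zhang (2025) bounded the average derivative effect of a single exposure under an odds ratio sensitivity model, and asked whether the bounds can be improved. We extend the bounds to any number of exposures, any shift direction and any outcome type. They are sharp as long as no value is specified for the Lipschitz constant $L$ of the latent dose-response functions. Our main result determines the order of the improvement that is possible once $L$ is specified. For a continuous outcome and large $L$, it is zero, of order $L^{-2}$, or of order $1/(L\log L)$, according to whether the unit shift direction is a gradient, is only locally proportional to one, or is neither. In the last two cases we give explicit, strictly narrower bounds. For a binary outcome whose risk crosses $1/2$, the original bounds can be tightened even with one exposure.

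## 1 Introduction

Many causal questions concern small changes to continuous exposures. A regulator may ask what would happen if one pollutant were reduced slightly, or if several were reduced at different rates. The average derivative effect (ADE) answers the first question (Newey and Stoker, 1993; Rothenhäusler and Yu, 2019), and a directional version answers the second. Both are usually estimated from observational data, so their sensitivity to unmeasured confounding matters.

A sensitivity analysis is most useful when its bounds are sharp, since otherwise a robust finding can look fragile. For a binary treatment, Dorn and Guo (2023) found sharp bounds under the model of Tan (2006). For continuous treatments, Jesson et al. (2022) and Frauen et al. (2023) bound the dose-response curve by restricting a density ratio, while Dalal and Tchetgen Tchetgen (2025) restrict odds ratios. Chernozhukov et al. (2026) use $L_2$ measures of confounding for a class of estimands that includes the ADE. Huang et al. (2026) give a sensitivity analysis for incremental effects of exposure mixtures.

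The closest work is Zhang (2025), whose model bounds the odds ratio between the latent and observed generalized propensity scores at doses $a,a'$ by $\exp(\gamma|a-a'|)$. Optimizing separately in each stratum of the dose and covariates gives closed-form bounds on the ADE of one exposure. That optimization is a relaxation. It ignores the requirement that one confounder serve all doses, and it does not use the size of the assumed bound on the latent dose-response slope. Whether anything is lost was left open.

We determine what is lost, in any dimension. After extending the model and the bounds (Sections 2 and 3), we show that they are sharp when the slope bound $L$ is unspecified (Theorem 1). For specified $L$, we give narrower closed-form bounds (Proposition 1) and find the exact order of the best possible improvement (Theorems 2 and 3). Section 5 gives confidence limits.

The proofs borrow several ideas. Rapid oscillation comes from convex integration (Müller and Šverák, 2003), and the concentration of a gradient's error on thin walls comes from Alberti (1991). The commutator estimate is in the style of Hörmander (1967). Adding Laplace noise to a Lipschitz function is the device of Dwork et al. (2006).

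## 2 Preliminaries

### 2.1 Notation

We observe covariates $X$, an exposure $A\in\mathbb R^d$ and an integrable outcome $Y$. The confounder $U$ and the jointly measurable potential outcomes $Y(a)$ are unobserved. Let $f(a\mid x)$ be the density of $A$ given $X$, and let $\mathcal A_x=\{a:f(a\mid x)>0\}$. Given $(A,X)=(a,x)$, the outcome has mean $\mu(a,x)$, a median $M(a,x)$, and mean absolute deviation
$$D(a,x)=E[\,|Y-M(a,x)|\mid a,x].$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm. Unless stated otherwise, gradients, continuity and Lipschitz constants refer to the argument $a$.

### 2.2 Estimand and assumptions

Fix a shift direction $v(a,x)\in\mathbb R^d$. The estimand is
$$\theta=\lim_{h\to0}h^{-1}E[Y(A+h\,v(A,X))-Y(A)].$$
When $d=1$, this is the ADE if $v=1$ and a weighted ADE otherwise.

**Assumption 1** (Consistency). $Y=Y(A)$.

**Assumption 2** (Latent ignorability). The process $\{Y(a)\}_a$ is independent of $A$ given $(X,U)$.

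**Assumption 3** (Regularity). The density $f$ is continuous, $D$ is continuous on $\mathcal A_x$, and $E[|v|(1+|Y|)]<\infty$. For a constant $K\ge2$, $\mu$ is $K$-Lipschitz on $\mathbb R^d$.

**Assumption 4** (Slope bound $L$). The function $m(a,x,u)=E[Y(a)\mid x,u]$ is $L$-Lipschitz on $\mathbb R^d$.

Zhang (2025) assumes that $m$ has a bounded, continuous derivative. This implies Assumption 4 for some unspecified $L$.

## 3 Sensitivity model

Fix $\gamma>0$.

**Assumption 5** (Marginal $\gamma$ sensitivity model). We have $f(a\mid x,u)=r(a,x,u)f(a\mid x)$, where $r>0$ and
$$e^{-\gamma|a-a'|}\le\frac{r(a',x,u)}{r(a,x,u)}\le e^{\gamma|a-a'|}\qquad\text{for all }x,u\text{ and }a,a'\in\mathcal A_x .$$

For $d=1$ this is the model of Zhang (2025). Call a full-data law *$L$-admissible* if it satisfies Assumptions 1, 2, 4 and 5 and reproduces the law of $(X,A,Y)$. Let $\Theta_L$ be the set of values of $\theta$ over these laws. Define
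$$\theta_0=E[v\cdot\nabla\mu],\qquad \psi_{\max}=\theta_0+\gamma E[|v|D],\qquad \psi_{\min}=\theta_0-\gamma E[|v|D].\tag{1}$$

**Lemma 1.** Under Assumptions 1–5,
$$\theta=\theta_0-E[(v\cdot\nabla\log r)(m-M)].$$
Consequently $\Theta_L\subseteq[\psi_{\min},\psi_{\max}]$.

**Remark 1.** Take $d=1$ and $v=1$. For continuous $Y$, (1) is the bound in Proposition 1 of Zhang (2025). For binary $Y$, we have $D=\min(\mu,1-\mu)$, and (1) is the bound in Proposition 2 there.

**Remark 2.** Lipschitz constants also serve as sensitivity parameters in Kim et al. (2018) and Junzhe Zhang (2026). The latter gives sharp bounds when $E[Y(a)\mid A=a',X]$ is Lipschitz in both $a$ and $a'$. Those restrictions concern counterfactual means, whereas $\Theta_L$ retains the odds ratio constraint in every latent stratum.

## 4 Solving the optimization problems

We now optimize $\theta$ over full-data laws, starting with $L$ unspecified.

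**Theorem 1.** Suppose Assumption 3 holds, and let $\Gamma>1$. Every point of $(\psi_{\min},\psi_{\max})$ is the value of $\theta$ under a law that is $L$-admissible for some finite $L$. This law can be chosen so that $U$ is binary, $1/\Gamma\le r\le\Gamma$, and $r$ and $m-\mu$ are infinitely differentiable with bounded gradients.

These laws inherit the differentiability of $f$ and $\mu$, so the case $d=1$ answers the sharpness question under the original assumptions. The theorem also shows that adding the density ratio restriction of Jesson et al. (2022) does not change the bounds, however close $\Gamma$ is to one.

The laws in Theorem 1 have steep latent dose-response functions. To measure the gain from ruling these out, define the *gaps*
$$\Delta_{\max}(L)=\psi_{\max}-\sup\Theta_L,\qquad \Delta_{\min}(L)=\inf\Theta_L-\psi_{\min}$$
for $L\ge K$, in which range $\theta_0\in\Theta_L$. A statement about $\Delta(L)$ applies to both gaps. The notation $\asymp$ refers to $L\to\infty$, with the observed law, $v$ and $\gamma$ fixed.

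**Assumption 6** (Smooth direction). The set $\mathcal A_x=\mathcal A$ is bounded, convex and free of $x$. On it, $v=w(a,x)\nu(a)$, where $w$ is positive, bounded and continuous. The unit vector field $\nu$ is infinitely differentiable on a neighborhood of the closure $\bar{\mathcal A}$.

The *curl* of $\nu$ is the matrix $\Omega$ with entries $\Omega_{ik}=\partial_i\nu_k-\partial_k\nu_i$. The *twist* is $\Pi\Omega\Pi$, where $\Pi=I-\nu\nu^\top$. The curl vanishes on $\mathcal A$ exactly when $\nu$ is a gradient there. By the Frobenius theorem (Lee, 2013, Chapter 19), the twist vanishes on an open set exactly when, near each of its points, $\nu=\nabla F/|\nabla F|$ for a smooth $F$ with $\nabla F\ne0$.

A nonzero curl yields narrower bounds in closed form. Below, $\iint$ denotes integration against $da\,dP(x)$.

**Proposition 1.** Suppose Assumptions 3 and 6 hold, $M$ is $K$-Lipschitz on $\mathcal A$, and $D\le K$. Fix $i\neq k$. Let $\chi(a,x)$ be continuously differentiable with compact support in $\mathcal A$, and suppose $\chi\Omega_{ik}\ge0$. Put
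$$N=\frac23\iint\chi\Omega_{ik}D^{3/2},\qquad S=\sup\frac{\chi\Omega_{ik}D^{1/2}}{wf},\qquad V_L=\iint\frac{\{(L+K+\gamma K)|\chi|+K|\nabla\chi|\}^2}{wf}.$$
If $N>0$ and $S,V_L<\infty$, then every $\theta\in\Theta_L$ satisfies
$$|\theta-\theta_0|\le\gamma\Big\{E[|v|D]-\frac{N^2}{2V_L+2NS}\Big\}.\tag{2}$$
Such $i,k,\chi$ exist whenever $D>0$ and $\Omega\not\equiv0$ on $\mathcal A$. In that case there is $c>0$ with $\Delta(L)\ge cL^{-2}$ for all $L\ge K$.

### 4.1 Continuous outcome

**Assumption 7** (Continuous outcome). The functions $M$ and $D$ are $K$-Lipschitz on $\mathcal A$, and $D\le K$. The conditional density $f(y\mid a,x)$ is at most $K$, and it is at least $1/K$ when $|y-M|\le1/K$.

The following is our main result.

**Theorem 2.** Suppose Assumptions 3, 6 and 7 hold.

(i) If the curl vanishes on $\mathcal A$, then $\Theta_L=[\psi_{\min},\psi_{\max}]$ for all large $L$.

(ii) If the curl is nonzero somewhere in $\mathcal A$ and the twist vanishes near $\bar{\mathcal A}$, then $\Delta(L)\asymp L^{-2}$.

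(iii) If the twist is nonzero somewhere in $\mathcal A$, then $\Delta(L)\asymp1/(L\log L)$.

The three cases are exhaustive when $d\le2$ or when $\nu$ is real analytic. In case (ii), the correction in (2) has the best possible order.

**Example 1.** Let $\bar{\mathcal A}$ lie in the open positive orthant. A single exposure, a constant $v$, and the common proportional reduction $v=-a$ all fall under (i). Reducing two exposures at different rates, $v=-(a_1,2a_2)$, falls under (ii). The shift $v=(1,a_3,0)$ has $v\cdot\operatorname{curl}v=-1$ and falls under (iii).

Informally, attaining (1) requires $\nabla\log r=\pm\gamma\nu$, with the sign determined by that of $m-M$. If $\nu$ is not a gradient, this can hold only approximately, with the sign alternating across thin layers. The slope bound limits the thickness of the layers to order $1/L$. Without twist, the layers can follow surfaces orthogonal to $\nu$. With twist, there are no such surfaces, and the layers must tilt by about $L^{-1/2}$. The logarithm is saved by placing the tilt where $m$ is close to $M$.

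### 4.2 Binary outcome

Say that $\mu(\cdot,x)$ *crosses $1/2$ from below* if, on some interval $[a_0-t_0,a_0+t_0]\subset\mathcal A$ with $t_0>0$, it is at most $1/2$ to the left of $a_0$ and at least $1/2$ to the right.

**Theorem 3.** Suppose $Y$ is binary and Assumptions 3 and 6 hold.

(i) Let $1/K\le D\le1/2-1/K$. If the curl vanishes on $\mathcal A$, then $\Delta(L)=0$ for all large $L$. Otherwise $\Delta(L)\asymp L^{-2}$, whatever the twist.

(ii) Let $d=1$ and $\nu=1$. If $\mu(\cdot,X)$ crosses $1/2$ from below with positive probability, there is $c>0$ with $\Delta_{\max}(L)\ge cL^{-2}$ for all $L\ge K$. If also $P(|\mu-1/2|\le t)\le Kt$ for all $t>0$, then $\Delta_{\max}(L)\asymp L^{-2}$.

Replacing $Y$ by $1-Y$ in (ii) gives the same result for $\Delta_{\min}$ and crossings from above. Part (ii) includes the ADE itself. If risk rises through $1/2$, no law with a bounded latent slope attains the upper bound of Zhang (2025).

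## 5 Estimation and inference

The estimators of Zhang (2025) extend to (1) by a standard argument. Let $\alpha$ satisfy $E[v\cdot\nabla g]=E[\alpha g]$ for all bounded Lipschitz $g$. For the ADE, $\alpha=-\partial_a\log f$. Fit $\hat\alpha$, $\hat M$ and a differentiable $\hat\mu$ on an independent sample. Let $\hat\psi_{\max}$ and $\hat\sigma$ be the mean and standard deviation, over $n$ i.i.d. observations, of
$$\hat\phi=v\cdot\nabla\hat\mu+\hat\alpha(Y-\hat\mu)+\gamma|v|\,|Y-\hat M|.$$

**Proposition 2.** Suppose Assumption 3 holds and $v,\alpha,\mu,\operatorname{Var}(Y\mid A,X),\hat\alpha,\hat\mu,\nabla\hat\mu,\hat M$ are uniformly bounded. Suppose the variance of $\hat\phi$ given the fits is bounded away from zero, and
$$\|\hat\mu-\mu\|+\|\nabla\hat\mu-\nabla\mu\|+\|\hat\alpha-\alpha\|=o_p(1),\qquad\|\hat\mu-\mu\|\,\|\hat\alpha-\alpha\|=o_p(n^{-1/2}).$$
Then $\sqrt n(\hat\psi_{\max}-\psi_{\max}-\gamma\mathcal E)/\hat\sigma\to N(0,1)$ in distribution, where, given the fits,
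$$\mathcal E=E[|v|(|Y-\hat M|-|Y-M|)]\ge0.$$

The lower bound is symmetric. Since $\mathcal E\ge0$, one-sided Wald limits are asymptotically valid however poorly $M$ is estimated, as in Dorn et al. (2021). For binary $Y$, the choice $\hat M=\mathbb 1\{\hat\mu>1/2\}$ gives $\mathcal E=o_p(1)$, and no smoothing is needed.

## 6 Discussion

Stratum-wise optimization loses nothing when latent slopes may be arbitrarily large. Once they are bounded, the loss depends on the geometry of the shift and, for binary outcomes, on whether risk crosses $1/2$. The improvement requires a credible value of $L$ and is small when $L$ is large.

Several questions remain. We have found the orders of the gaps but not their leading constants, and we do not claim that (2) is sharp at a fixed $L$. Theorem 3 leaves open binary outcomes with several exposures whose risk crosses $1/2$. Inference for the correction in (2) would also be useful.

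## References

Alberti, G. (1991). A Lusin type theorem for gradients. *Journal of Functional Analysis* 100, 110–118.

Chernozhukov, V., Cinelli, C., Newey, W. K., Sharma, A. and Syrgkanis, V. (2026). Long story short: omitted variable bias in causal machine learning. *Review of Economics and Statistics*.

Dalal, A. and Tchetgen Tchetgen, E. J. (2025). Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association* 118, 2645–2657.

Dorn, J., Guo, K. and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 265–284.

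Frauen, D., Melnychuk, V. and Feuerriegel, S. (2023). Sharp bounds for generalized causal sensitivity analysis. *NeurIPS* 36.

Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Mathematica* 119, 147–171.

Huang, Z., Dong, K., Lin, T. and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: studying the health effects of environmental mixtures. arXiv:2604.23534.

Jesson, A. et al. (2022). Scalable sensitivity and uncertainty analyses for causal-effect estimates of continuous-valued interventions. *NeurIPS* 35.

Kim, W., Kwon, K., Kwon, S. and Lee, S. (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics* 9, 617–642.

Lee, J. M. (2013). *Introduction to Smooth Manifolds*, 2nd edition. Springer.

Müller, S. and Šverák, V. (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics* 157, 715–742.

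Newey, W. K. and Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica* 61, 1199–1223.

Rothenhäusler, D. and Yu, B. (2019). Incremental causal effects. arXiv:1907.13258.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* 101, 1619–1637.

Zhang, Jeffrey (2025). A sensitivity analysis for the average derivative effect. arXiv:2511.06243.

Zhang, Junzhe (2026). Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278.

## A Proof of results in Section 3

*Proof of Lemma 1.* By Assumption 2, the difference quotient defining $\theta$ is $h^{-1}E[m(A+hv,X,U)-m(A,X,U)]$. Since $A$ has a density given $(X,U)$, Rademacher's theorem and dominated convergence give $\theta=E[v\cdot\nabla m]$.

For almost every $x$ and almost every $a\in\mathcal A_x$,
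$$\int r\,dP(u\mid x)=1,\qquad\int mr\,dP(u\mid x)=\mu,$$
with absolutely convergent integrals. Fix one such dose $a_0$. On bounded subsets of $\mathcal A_x$, the Lipschitz constants of $r$ and $mr$ are at most a multiple of the integrable function $r(a_0,x,u)\{1+|m(a_0,x,u)|\}$. Both identities therefore hold throughout $\mathcal A_x$, and may be differentiated under the integral almost everywhere. This gives
$$E[\nabla\log r\mid a,x]=0,\qquad\nabla\mu=E[\nabla m+m\nabla\log r\mid a,x].$$
The formula follows. The inclusion follows from $|\nabla\log r|\le\gamma$ and Jensen's inequality $E[|m-M|\mid a,x]\le D$. ∎

## B Proof of Theorem 1

All our constructions use the same recipe. Specify a positive density $p(u\mid a,x)$ for $U$, and a law for $Y$ given $(a,x,u)$, whose mixture over $u$ is the observed law of $Y$ given $(a,x)$. Draw $(X,A)$ from its observed law, then $U$, then an independent uniform variable. For $a\in\mathcal A_X$, let $Y(a)$ be the quantile, at that uniform variable, of the law specified for $(a,X,U)$. For other $a$, let $Y(a)$ be a Lipschitz extension of $m$.

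Assumptions 1 and 2 then hold. By Bayes' rule, $\log r-\log p$ is free of $a$. It remains in each case to check that $\log p$ is $\gamma$-Lipschitz and $m$ is $L$-Lipschitz.

*A family of binary confounders.* Fix $\eta\in(0,1/2)$ with $(1+\eta)/(1-\eta)\le\Gamma$. Let $q(a,x)$ and $b(a,x)$ be smooth in $a$, with $\nabla b$ bounded, $b$ bounded and zero outside $\mathcal A_x$, and
$$|q|\le\eta,\qquad|\nabla q|\le\gamma(1-\eta),\qquad|b|\le(1-\eta)D.\tag{3}$$
Write $Y$ as its conditional quantile at a uniform variable $V$. Then $E[Y\operatorname{sgn}(V-1/2)\mid a,x]=D$. With $0/0=0$, define $U\in\{-1,1\}$ by
$$P(U=u\mid V,a,x)=\tfrac12\{1+uq+u(b/D)\operatorname{sgn}(V-1/2)\}.$$
This gives $p=(1+uq)/2$ and $m=\mu+ub/(1+uq)$. By (3), the law is admissible for some $L$ and has all the properties in the theorem. Lemma 1 gives
$$\theta_0-\theta=E\Big[\frac{b\;v\cdot\nabla q}{1-q^2}\Big].\tag{4}$$
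We may multiply $b$ by any number in $[-1,1]$. It therefore suffices to bring (4) arbitrarily close to $\gamma E[|v|D]$.

*Choice of $q$ and $b$.* Divide $[-k,k]^d$ into closed cubes $Q$ of side $2^{-k}$. Let $D_Q(x)=\min\{k,\min_QD(\cdot,x)\}$ if $Q\subset\mathcal A_x$, and $D_Q(x)=0$ otherwise. Let $e_Q(x)$ be the unit vector along $\int_Qvf\,da$, or a fixed unit vector if this integral is zero.

Take smooth cutoffs $0\le\chi_Q\le1$ supported in the interior of $Q$. Take a smooth $1$-periodic $G$ with $|G'|\le1$ and $\int_0^1G'^2\ge1-\eta$. Set
$$q=\gamma(1-2\eta)\,\epsilon\sum_Q\chi_Q\,G(e_Q\cdot a/\epsilon),\qquad b=(1-\eta)\sum_QD_Q\chi_Q\,G'(e_Q\cdot a/\epsilon).$$
Uniformly in $(a,x)$, we have $q=O(\epsilon)$ and
$$\nabla q=\gamma(1-2\eta)\sum_Q\chi_QG'(e_Q\cdot a/\epsilon)\,e_Q+O(\epsilon).$$
So (3) holds for small $\epsilon$. By the Riemann–Lebesgue lemma in $a$ and dominated convergence in $x$, as $\epsilon\to0$ the quantity (4) tends to
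$$\gamma(1-2\eta)(1-\eta)\Big(\int_0^1G'^2\Big)E\Big[\sum_QD_Q\,e_Q\cdot\int\chi_Q^2\,vf\,da\Big].$$
As the cutoffs increase to one, the expectation tends to $E[\sum_QD_Q|\int_Qvf\,da|]$. As $k\to\infty$, this has limit inferior at least $E[|v|D]$, by continuity of $D$, Lebesgue's differentiation theorem and Fatou's lemma. Finally let $\eta\to0$. ∎

## C Lower bounds on the gaps

From now on, $c$ and $C$ are positive constants that may change between lines. They do not depend on $L$, $\epsilon$ or the full-data law.

Fix an $L$-admissible law. Put $\ell=\gamma^{-1}\log r$ when studying $\psi_{\min}$, and $\ell=-\gamma^{-1}\log r$ when studying $\psi_{\max}$. Define
$$z=m-M,\qquad\bar z=E[\,|Y-M|\mid A,X,U]\ge|z|,\qquad e=\operatorname{sgn}(z)\nabla\ell-\nu.$$
By Lemma 1, the distance from $\theta$ to the chosen endpoint is $\gamma\delta$, where
$$\delta=E[w(D-z\,\nu\cdot\nabla\ell)]=E[w(\bar z-z\,\nu\cdot\nabla\ell)].\tag{5}$$
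Since $|\nabla\ell|\le1$, we have $|e|^2\le2\{1-\operatorname{sgn}(z)\nu\cdot\nabla\ell\}$ and $|\Pi\nabla\ell|^2\le2(1-|\nu\cdot\nabla\ell|)$. Hence
$$E[w(\bar z-|z|)]\le\delta,\qquad E[w|z||e|^2]\le2\delta,\qquad E[w\bar z|\Pi\nabla\ell|^2]\le2\delta.\tag{6}$$

### C.1 Nonzero curl

*Proof of Proposition 1.* Let $\varphi(t)=\int_0^t\min(s,K)^{1/2}ds$. This function is convex, with $\varphi(t)\le K^{1/2}t$ and $\varphi'(t)\le t^{1/2}$.

For a Lipschitz $G$ with compact support in $\mathcal A$, let $\nabla^\perp G$ have $k$th entry $\partial_iG$, $i$th entry $-\partial_kG$, and other entries zero. Integration by parts, justified by mollification, gives
$$\int\nabla\ell\cdot\nabla^\perp G\,da=0,\qquad\int\nu\cdot\nabla^\perp G\,da=-\int\Omega_{ik}G\,da.$$
Apply this to $G_\pm=\chi r\varphi(z_\pm)$, where $z_\pm$ are the positive and negative parts of $z$. The gradient of $G_\pm$ vanishes almost everywhere off $\{\pm z>0\}$, so $\int\Omega_{ik}G_\pm=\int e\cdot\nabla^\perp G_\pm$. Add the two identities, and use $|\nabla z|\le L+K$ and $|\nabla r|\le\gamma r$:
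$$\int\chi\Omega_{ik}\varphi(|z|)\,r\,da\le\int|z|^{1/2}|e|\Big\{(K|z|)^{1/2}(|\nabla\chi|+\gamma|\chi|)+(L+K)|\chi|\Big\}r\,da.$$

Now integrate against $dP(u\mid x)\,dP(x)$. Since $E[|z|\mid a,x]\le K$, the conditional $L_2$ norm of the braces is at most $(L+K+\gamma K)|\chi|+K|\nabla\chi|$. By Cauchy–Schwarz and (6), the right side is at most $(2\delta V_L)^{1/2}$.

On the left, convexity gives
$$E[\varphi(|z|)\mid a,x]\ge\tfrac23D^{3/2}-D^{1/2}E[\bar z-|z|\mid a,x].$$
Thus $N-S\delta\le(2\delta V_L)^{1/2}$. If $S\delta\le N$, squaring gives $N^2\le2\delta(V_L+NS)$. If $S\delta>N$, the same inequality is immediate. This proves (2).

For the last claim, choose a closed ball in $\mathcal A$ on which some $\Omega_{ik}$ is positive. By continuity and positivity, $wf\ge c$ on this ball for all $x$ in a set $\mathcal X_0$ of positive probability. Let $\chi$ be a smooth bump in the ball times $\mathbb 1\{x\in\mathcal X_0\}$. Then $N>0$, $S<\infty$ and $V_L\le CL^2$. ∎

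This gives the lower bounds in Theorems 2(ii) and 3(i). In the latter, $M$ is constant in $a$ because $\mu$ never equals $1/2$.

### C.2 Nonzero twist

*Proof of the lower bound in Theorem 2(iii).* We may assume that $L$ is large and that $\delta$ is below a small constant. Let the twist be nonzero at $a_0$.

Smooth fields $Z_1,Z_2$ orthogonal to $\nu$ have a Lie bracket satisfying $\nu\cdot[Z_1,Z_2]=-Z_1^\top\Omega Z_2$. We can therefore choose them so that $b=[Z_1,Z_2](a_0)$ has $\nu(a_0)\cdot b=1$. Take a closed ball $B\subset\mathcal A$ centered at $a_0$ on which $\nu\cdot b\ge3/4$ and $|[Z_1,Z_2]-b|\le1/4$. Let $B'$ be the concentric ball of half the radius.

Choose $\mathcal X_0$ of positive probability with $wf\ge c$ on $B\times\mathcal X_0$, and write
$$\mathcal I(F)=\int_{\mathcal X_0}\int\int_BF(a,x,u)\,r(a_0,x,u)\,da\,dP(u\mid x)\,dP(x).$$
On $B$, the ratio $r(a,x,u)/r(a_0,x,u)$ lies in $[c,C]$. So (6) gives
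$$\mathcal I(\bar z-|z|)+\mathcal I(|z||e|^2)+\mathcal I(\bar z|\Pi\nabla\ell|^2)\le C\delta.\tag{7}$$

*Step 1: few latent strata are near the median.* If $\bar z\le t$, Markov's inequality gives $P(|Y-M|\le2t\mid a,x,u)\ge1/2$. The upper bound on the outcome density then implies $P(\bar z\le t\mid a,x)\le8Kt$. Integrating this bound gives
$$\mathcal I\big(1/(\bar z+L^{-2})\big)\le C\log L.\tag{8}$$
With $c_1=1/(32K)$, it also gives $P(\bar z>2c_1\mid a,x)\ge1/2$. By (7), the set $\mathcal G=\{a\in B',\,|z|\ge c_1\}$ has $\mathcal I(\mathbb 1_{\mathcal G})\ge c$ when $\delta$ is small.

*Step 2: $\ell$ must vary orthogonally to $\nu$.* Let $T_s(a)$ be the point reached from $a$ by following $Z_1,Z_2,-Z_1,-Z_2$, each for time $s$. Taylor expansion gives $T_s(a)=a+s^2[Z_1,Z_2](a)+O(s^3)$. For small $s$ and $a\in B'$, it follows that $|T_s(a)-a-s^2b|\le s^2/2$.

The four paths stay in $B$ and are orthogonal to $\nu$, and the flows have Jacobians near one. Integrating along the paths and changing variables gives
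$$\int_{B'}|\ell(T_s(a))-\ell(a)|\,da\le Cs\int_B|\Pi\nabla\ell|\,da.\tag{9}$$
This holds first for smooth $\ell$, and then for Lipschitz $\ell$ by mollification.

Take $s^2=c_1/\{2|b|(L+K)\}$. Starting from a point of $\mathcal G$, the function $z$ keeps its sign and has $|z|\ge c_1/2$ along the segment from $a$ to $a+s^2b$. On this segment $\operatorname{sgn}(z)\,b\cdot\nabla\ell\ge3/4-|b||e|$. Since $\ell$ is $1$-Lipschitz, almost everywhere on $\mathcal G$,
$$|\ell(T_s(a))-\ell(a)|\ge\frac{s^2}4-C\int_0^{s^2}(|z|^{1/2}|e|)(a+tb)\,dt.$$
Integrate over $\mathcal G$, and apply (7), (9) and Cauchy–Schwarz:
$$Cs\,\mathcal I(|\Pi\nabla\ell|)\ge s^2(c-C\delta^{1/2}).$$
Hence $\mathcal I(|\Pi\nabla\ell|)\ge cL^{-1/2}$.

*Step 3.* By Cauchy–Schwarz, (7) and (8),
$$\frac cL\le\mathcal I\big((\bar z+L^{-2})|\Pi\nabla\ell|^2\big)\;\mathcal I\big(1/(\bar z+L^{-2})\big)\le C(\delta+L^{-2})\log L.$$
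Therefore $\delta\ge c/(L\log L)$. ∎

### C.3 Risk crossing one half

*Proof of the lower bound in Theorem 3(ii).* Restrict to a set of $x$ of positive probability on which a crossing occurs with $t_0\ge c$, and $wf\ge c$ on the crossing interval. Fix such an $x$. Let $E_a$ average over $U$ given $(a,x)$, and suppress $(x,u)$ from the notation.

Here $\ell=-\gamma^{-1}\log r$. Put $\delta(a)=D(a)-E_a[\ell'(a)m(a)]\ge0$, so that (5) is the expectation of $w\,\delta(A)$. Let $\underline m=\min(m,1-m)$. Since $E_a\ell'(a)=0$ and $|\ell'|\le1$,
$$D(a)-\delta(a)\le E_a|m(a)-1/2|=1/2-E_a\underline m(a).$$
Equivalently, $E_a\underline m(a)\le|\mu(a)-1/2|+\delta(a)$ for almost every $a$.

Let $I=[a_0-t,a_0+t]$, with $t\le\min\{t_0,1/(4L)\}$. For $a,a'\in I$ we have $|m(a)-m(a')|\le1/2$, which implies $|m(a)-m(a')|\le\underline m(a)+\underline m(a')$. By Assumption 5,
$$E_a|m(a)-m(a')|\le e^{2\gamma t}\{|\mu(a)-\tfrac12|+|\mu(a')-\tfrac12|+\delta(a)+\delta(a')\}.\tag{10}$$

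Now take $a<a_0<a'$ in $I$. Since $\partial_ar=-\gamma\ell'r$,
$$E_a[m(a')-m(a)]=\mu(a')-\mu(a)+\gamma\int_a^{a'}E_b[\ell'(b)m(a')]\,db.$$
By (10) and the crossing, the left side is at most $\mu(a')-\mu(a)+C\{t^2+\delta(a)+\delta(a')\}$. By (10) applied to $(b,a')$, the integrand is at least $1/2-C\{t+\delta(b)+\delta(a')\}$. Consequently
$$a'-a\le C\Big\{t^2+\delta(a)+\delta(a')+\int_I\delta(b)\,db\Big\}.$$
Averaging over $a\in[a_0-t,a_0]$ and $a'\in[a_0,a_0+t]$ gives $t\le C\{t^2+t^{-1}\int_I\delta(b)\,db\}$. Taking $t=c/L$ with $c$ small yields $\int_I\delta(b)\,db\ge cL^{-2}$. Integrating over $x$ completes the proof. ∎

## D Upper bounds on the gaps

### D.1 Helper lemmas

Let $\Phi(a,\omega)$ be a random $1$-Lipschitz function on $\mathcal A$. Let $W$ have density $e^{-|t|}/2$, and let $R$ be uniform on $[1,2]$. Take $\omega$, $W$, $R$ and $(A,X)$ independent, and set
$$U=(\omega,R,T),\qquad T=W\pm\gamma\Phi(A,\omega),\tag{11}$$
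with the plus sign for $\psi_{\min}$ and the minus sign for $\psi_{\max}$.

For fixed $u$, we regard $W=T\mp\gamma\Phi(a,\omega)$ as a $\gamma$-Lipschitz function of $a$. Then $p(u\mid a,x)=e^{-|W|}/2$, relative to the law of $(\omega,R)$ times Lebesgue measure. So Assumption 5 holds, and $\nabla\ell=\operatorname{sgn}(W)\nabla\Phi$ almost surely.

Let $\zeta(a,\omega)$ be a second random function. Suppose the outcome law is chosen so that $E[|z|\mid a,x]=D$ and $z$, when nonzero, has the sign of $\zeta W$. Then (5) becomes
$$\delta=E[w|z|\{1-\operatorname{sgn}(\zeta)\,\nu\cdot\nabla\Phi\}].\tag{12}$$

**Lemma 2.** Suppose Assumptions 3, 6 and 7 hold, $0<\epsilon\le1$ and $\kappa\ge0$. Let $\Phi$ be $1$-Lipschitz and let $\zeta\in[-1,1]$ be $C/\epsilon$-Lipschitz. Suppose
$$P(|\zeta(a)|\le t)\le Ct\ \text{ for all }a,t>0,\qquad E_\omega[|\zeta|-\zeta\,\nu\cdot\nabla\Phi]\le C\kappa\ \text{ for almost all }a.\tag{13}$$
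Then, for each endpoint, some $C'/\epsilon$-admissible law has $\delta\le C'\kappa$, where $C'$ is free of $\epsilon$ and $\kappa$.

*Proof.* We first construct a rank variable. Let $Z=\min(|\zeta|,|W|)$, so that $P(Z\le t\mid a)\le Ct$. Let $F_a$ be the distribution function of $RZ$ given $A=a$. Its density at $t$ is
$$E[Z^{-1}\mathbb 1\{t/2\le Z\le t\}\mid a]\le(2/t)\,P(Z\le t\mid a)\le C.$$
Coupling two doses through the same $(\omega,R,W)$ then gives $|F_a-F_{a'}|\le C|a-a'|/\epsilon$.

Put $V=\operatorname{sgn}(\zeta W)F_a(RZ)$. By symmetry of $W$, it is uniform on $[-1,1]$ given $(a,x)$. It satisfies $|V|\le C|\zeta|$. For fixed $u$ it is $C/\epsilon$-Lipschitz, because its sign can change only where $Z=0$.

We next construct the outcome. Let $P_\pm$ be the law of $|Y-M|$ given $(a,x)$ and $\pm(Y-M)>0$. Its mean is $D\pm(\mu-M)$. It dominates the measure $P_0$ with density $(2/K)(1-Ky)$ on $[0,1/K]$, whose mass is $K^{-2}$. So $Q_\pm=(P_\pm-P_0)/(1-K^{-2})$ is a probability law. Its mean $\bar Q_\pm$ is bounded and Lipschitz.

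Let $\pm$ be the sign of $V$, and put $y=K|V|/2$. With probability $(1-Ky)_+$, set $Y=M\pm y$. Otherwise set $Y=M\pm Y'$, with $Y'$ drawn from $Q_\pm$. Given the sign, the first alternative contributes exactly $P_0$, so the observed law is reproduced. Also
$$z=\pm\{y(1-Ky)_++\min(Ky,1)\bar Q_\pm\}.$$
Thus $m$ is $C/\epsilon$-Lipschitz and $|z|\le C|V|\le C|\zeta|$. The sign of $Y-M$ is that of $\zeta W$, so $E[|z|\mid a,x]=D$. Now apply (12) and (13). ∎

The next lemma assembles $(\Phi,\zeta)$ from local pieces.

**Lemma 3.** Let $0\le\kappa\le1$. Consider finitely many random triples $(O_j,H_j,\zeta_j)$, where $O_j$ is bounded and open, $H_j$ is continuous on $\bar O_j$, and $H_j$ and $\zeta_j\in[-1,1]$ are locally Lipschitz on $O_j$. Suppose:

(a) $H_j>4\epsilon$ on $\partial O_j$. Each $a\in\mathcal A$ lies in at most $C$ sets $O_j$, and in at least one with $H_j(a)\le\epsilon$.

(b) $|\nabla H_j|\le1+C\kappa$ and $|\nabla\zeta_j|\le C/\epsilon$ almost everywhere on $O_j$.

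(c) $E\,\#\{j:a\in O_j,\ |\zeta_j(a)|\le t\}\le Ct$ for all $a\in\mathcal A$ and $t>0$.

(d) $E\sum_{j:\,a\in O_j}(|\zeta_j|-\zeta_j\,\nu\cdot\nabla H_j)_+\le C\kappa$ for almost all $a\in\mathcal A$.

Then a pair $(\Phi,\zeta)$ as in Lemma 2 exists.

*Proof.* Extend $\min(H_j,4\epsilon)$ by the value $4\epsilon$ outside $O_j$. Add to it a constant drawn uniformly from $[0,\epsilon]$, independently across $j$ and of the triples. Call the result $\bar H_j$. By (a) and (b), it is $(1+C\kappa)$-Lipschitz. On $\mathcal A$, define
$$\Phi=\frac{\min_j\bar H_j}{1+C\kappa},\qquad g_j=\frac1\epsilon\Big(\min_{i\ne j}\bar H_i-\bar H_j\Big)_+,\qquad\zeta=\sum_j\operatorname{sgn}(\zeta_j)\min(|\zeta_j|,g_j),$$
where the $j$th summand is zero outside $O_j$.

We have $\min_j\bar H_j\le2\epsilon$. The sets $\{g_j>0\}$ are disjoint, and the closure of each lies in $O_j$. So $\zeta$ is locally Lipschitz with $|\nabla\zeta|\le C/\epsilon$. Since $\mathcal A$ is convex, $\zeta$ is $C/\epsilon$-Lipschitz.

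On $\{g_j>0\}$, we have $\nabla\Phi=\nabla H_j/(1+C\kappa)$ and $|\zeta|\le|\zeta_j|$. Hence (d) gives the second part of (13).

For the first part, suppose $|\zeta(a)|\le t<1$. Either some index is counted in (c), or the two smallest values of $\bar H_j(a)$ differ by at most $t\epsilon$. In the second case both values are below $3\epsilon$, so $a$ lies in both sets $O_j$. Given the triples, there are at most $C^2$ such pairs. For each, the added constants make this event have probability at most $2t$. ∎

### D.2 Continuous outcome

*Proof of Theorem 2(i).* Write $\nu=\nabla\Phi$ and apply Lemma 2 with $\zeta=1$, $\epsilon=1$ and $\kappa=0$. Both endpoints are attained. Replacing $\Phi$ by $t\Phi$, $0\le t\le1$, in the construction multiplies $\theta-\theta_0$ by $t$, which gives every intermediate value. ∎

For the other two cases, take $\epsilon$ to be a large constant times $1/L$. It suffices to verify (a)–(d) for all small $\epsilon$, with $\kappa=\epsilon^2$ and $\kappa=\epsilon/\log(1/\epsilon)$ respectively. We use the following counting fact. If $\xi$ is uniform on $[0,1]$, the expected number of points $\epsilon(i+\xi)$, $i\in\mathbb Z$, in an interval is its length divided by $\epsilon$.

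*Proof of the upper bound in Theorem 2(ii).* By the Frobenius theorem and compactness, there is a fixed $\rho>0$ and a finite cover of $\bar{\mathcal A}$ by balls $B(p,\rho)$ with the following property. Near the closure of each $B(p,5\rho)$, there is a smooth $F$ with $\nu=\nabla F/|\nabla F|$ and $|\nabla F|\ge1$.

Put $g=\nabla\log|\nabla F|$ and $k(a)=|a-p|^2/(4\rho^2)$. For $j=(p,i)$ with $i\in\mathbb Z$, define
$$\tau=\frac{F-\epsilon(i+\xi)}{|\nabla F|},\qquad O_j=\{|a-p|<5\rho,\ |\tau|<5\epsilon\},\qquad\zeta_j=\frac\tau{5\epsilon},$$
$$H_j=|\tau|\,(1+\tfrac12\tau\,\nu\cdot g)+\epsilon\,(k-\tau\,\nu\cdot\nabla k).$$
Only finitely many $O_j$ can be nonempty, and their overlap is bounded. On $\bar O_j$, we have $H_j=|\tau|+\epsilon k+O(\epsilon^2)$, which exceeds $4\epsilon$ on the boundary. Every $a\in\mathcal A$ has an index with $k\le1/4$ and $|\tau|\le\epsilon/2$. This proves (a). The counting fact gives (c).

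Since $\nabla\tau=\nu-\tau g$, differentiation gives
$$\operatorname{sgn}(\tau)\nabla H_j=\nu+\Pi\{-\tau g+\epsilon\operatorname{sgn}(\tau)\nabla k\}+O(\epsilon^2).$$
The middle term is $O(\epsilon)$ and orthogonal to $\nu$. Therefore $|\nabla H_j|\le1+C\epsilon^2$ and $\operatorname{sgn}(\tau)\,\nu\cdot\nabla H_j\ge1-C\epsilon^2$. This proves (b) and (d). ∎

*Proof of the upper bound in Theorem 2(iii).* Set
$$\rho=\epsilon^{1/2},\qquad\beta=\epsilon^{2/3},\qquad s_0=\epsilon^{1/12}.$$
Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. Define a $1$-periodic function with mean one by
$$\Lambda(t)=\frac1{N_0(\langle t\rangle+s_0)},\qquad N_0=\int_0^1\frac{dt}{\langle t\rangle+s_0}\asymp\log(1/\epsilon).$$

*Step 1: the pieces.* Let $p$ range over a maximal $\rho$-separated subset of $\bar{\mathcal A}$. Write $a-p=(y_1,\dots,y_d)$ in orthonormal coordinates whose last axis is $\nu(p)$. Let $\xi_1,\dots,\xi_d$ be independent uniform variables on $[0,1]$. For $j=(p,i)$, define the point $\hat a=p+(\hat y_1,\dots,\hat y_d)$ by
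$$\hat y_k=\int_0^{y_k}\Lambda(t/\beta+\xi_k)\,dt\quad(k<d),\qquad\hat y_d=\epsilon(i+\xi_d).$$
Since $\Lambda$ has mean one, $|\hat y_k-y_k|\le\beta$ for $k<d$. Put
$$\tau=y_d-\hat y_d,\qquad s=\min_{k<d}\langle y_k/\beta+\xi_k\rangle,\qquad\Psi=\frac1{N_0(s+s_0)}\le\epsilon^{-1/12}.$$
The Jacobian $\mathsf J$ of $a\mapsto\hat a$ is diagonal. Its entries lie in $[0,\Psi]$, and the last is zero.

For a constant $C_1$ chosen below, define
$$\phi=\nu(\hat a)\cdot(a-\hat a),\qquad\lambda=1-C_1\epsilon(\Psi+\Psi^2),\qquad O_j=\{|a-p|<5\rho,\ |\tau|<5\epsilon\},$$
$$H_j=\lambda|\phi|+\tfrac14|\hat a-p|^2,\qquad\zeta_j=\operatorname{sgn}(\phi)\min(|\phi|/\epsilon,\,s).$$

*Step 2: condition (a).* On $\bar O_j$, we have $|a-\hat a|\le C\beta$. The first $d-1$ coordinates of $\nu(a)$ and of $\nu(\hat a)$ are $O(\rho)$, and the last is $1+O(\epsilon)$. Also $\rho\beta=o(\epsilon)$ and $\lambda=1-O(\epsilon^{5/6})$. Hence, uniformly,
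$$\phi=\tau+o(\epsilon),\qquad H_j=|\tau|+\tfrac14|a-p|^2+o(\epsilon).$$
So $H_j>4\epsilon$ on the boundary. Each $a\in\mathcal A$ has an index with $|a-p|\le\rho$ and $|\tau|\le\epsilon/2$, for which $H_j(a)\le\epsilon$. At most $C$ centers lie within $5\rho$ of $a$, and each contributes at most eleven values of $i$.

*Step 3: condition (b).* With $\partial\nu$ the Jacobian of $\nu$,
$$\nabla\phi=\nu(\hat a)+\mathsf J\{\partial\nu(\hat a)^\top(a-\hat a)-\nu(\hat a)\},\qquad\nabla\tfrac14|\hat a-p|^2=\tfrac12\mathsf J(\hat a-p).$$
Moreover $|\phi\nabla\lambda|\le C\epsilon^2/(\beta s_0^3)=C\epsilon^{13/12}$. The last coordinate of $\nabla\phi$ is near one, so $\{\phi=0\}$ is a null set. Almost everywhere,
$$\operatorname{sgn}(\phi)\nabla H_j=\lambda\nu(\hat a)+b+O(\epsilon^{13/12}),\qquad b\perp\nu(p),\quad|b|\le C_2\rho\Psi,\tag{14}$$
where $C_2$ does not depend on $C_1$, because $0\le\lambda\le1$.

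Since $b\perp\nu(p)$, both $\nu(\hat a)\cdot b$ and $\nu(a)\cdot b$ are $O(\epsilon\Psi)$. So, for a constant $C_3$ that is also free of $C_1$,
$$|\lambda\nu(\hat a)+b|^2\le\lambda+C_3\epsilon(\Psi+\Psi^2).$$
Choose $C_1=C_3$. Then $|\nabla H_j|\le1+C\epsilon^{13/12}\le1+C\kappa$. Also $|\nabla\phi|\le2$ and $|\nabla s|\le1/\beta$, so $|\nabla\zeta_j|\le C/\epsilon$.

*Step 4: condition (c).* Fix $a$ and $p$. We have $P(s\le t)\le2(d-1)t$. With $\hat y_1,\dots,\hat y_{d-1}$ fixed and $|\tau|<5\epsilon$,
$$\partial\phi/\partial\hat y_d=-\nu(\hat a)\cdot\nu(p)+O(\beta)\le-1/2.$$
So $|\phi|\le t\epsilon$ confines $\hat y_d$ to an interval of length at most $4t\epsilon$. The counting fact and the bounded overlap give (c).

*Step 5: condition (d).* We have $\nu(a)\cdot\nu(\hat a)\ge1-C\beta^2$ and $|\zeta_j|\le s$. By (14),
$$(|\zeta_j|-\zeta_j\,\nu\cdot\nabla H_j)_+\le C\epsilon\,s(\Psi+\Psi^2)+C\epsilon^{13/12}.$$
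Finally, $E[1/(s+s_0)]\le(d-1)N_0$, so
$$E[s(\Psi+\Psi^2)]\le\frac1{N_0}+\frac1{N_0^2}E\Big[\frac1{s+s_0}\Big]\le\frac d{N_0}.$$
The variables $s$ and $\Psi$ do not depend on $i$. Summing over the bounded number of indices gives (d). ∎

### D.3 Binary outcome

*Proof of the upper bounds in Theorem 3.* Use the confounder (11). For $\eta\in(0,1)$, let
$$\Sigma=\zeta\operatorname{sgn}(W)\min(1,|W|/\eta),\qquad J(a)=E[\Sigma_+\mid a]=E[\Sigma_-\mid a]=\frac{1-e^{-\eta}}{2\eta}\,E_\omega|\zeta(a)|.$$
Let $Y$ be Bernoulli with mean $m$. Here $m$ is the piecewise linear function of $\mu$ that takes the values $0,\ \Sigma_+,\ 1-\Sigma_-,\ 1$ at $\mu=0,\ J,\ 1-J,\ 1$. Then $m\in[0,1]$ and $E[m\mid a,x]=\mu$, so the observed law is reproduced.

For (ii), take $\Phi(a)=a$ and $\zeta=1$. Then $J$ is constant and $1/2-J\asymp\eta$, so $m$ is $C/\eta$-Lipschitz. Evaluating at the four nodes shows that $E[\operatorname{sgn}(W)m\mid a,x]=\min(D,J)$. By (5),
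$$\delta=E[w(D-J)_+]\le C\eta\,P(|\mu-1/2|\le C\eta)\le C\eta^2.$$
Take $\eta=C/L$.

For (i), we will fix $\eta$ so that $J\ge1/2-1/K\ge D$. Then $z=D\Sigma_+/J$ if $M=0$, and $z=-D\Sigma_-/J$ if $M=1$. Hence (12) applies. If $\nu=\nabla\Phi$, take $\zeta=1$ and $\eta$ small, which gives $\delta=0$.

Otherwise, take a uniformly shifted grid of cubes of side $\epsilon$ and an independent uniform $\xi$. In a cube $Q$ with center $p$, put
$$t(a)=\frac{\nu(p)\cdot a}{\eta\epsilon}+\xi,\qquad\Phi(a)=\min\{\eta\epsilon\langle t(a)\rangle,\ \operatorname{dist}(a,\partial Q)\}.$$
This function is $1$-Lipschitz. Let $\mathcal N$ consist of the points within $\eta\epsilon$ of a cube boundary and the points with $2t(a)\in\mathbb Z$. Off $\mathcal N$, we have $\nabla\Phi=\sigma\nu(p)$ for a locally constant sign $\sigma$. Set
$$\zeta=\sigma\min\{1,\ \operatorname{dist}(a,\mathcal N)/(\eta^2\epsilon)\}.$$
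Then $P(|\zeta(a)|<1)\le4(d+1)\eta$, so a small fixed $\eta$ gives $J\ge1/2-1/K$. The functions $\zeta$, $J$ and $m$ are $C/\epsilon$-Lipschitz. Where $\zeta\ne0$,
$$\operatorname{sgn}(\zeta)\,\nu\cdot\nabla\Phi=\nu(a)\cdot\nu(p)\ge1-C\epsilon^2.$$
So (12) gives $\delta\le C\epsilon^2$. Take $\epsilon=C/L$. ∎

## E Asymptotic normality

*Proof of Proposition 2.* Condition on the fits, and put
$$\tilde\phi=v\cdot\nabla\mu+\alpha(Y-\mu)+\gamma|v|\,|Y-\hat M|.$$
Its mean is $\psi_{\max}+\gamma\mathcal E$, and $\mathcal E\ge0$ because a median minimizes expected absolute error. By the defining property of $\alpha$,
$$E[\hat\phi-\tilde\phi]=E[(\alpha-\hat\alpha)(\hat\mu-\mu)]=o_p(n^{-1/2}).$$
Also $\|\hat\phi-\tilde\phi\|=o_p(1)$. By Chebyshev's inequality, the sample means of $\hat\phi$ and $\tilde\phi$ differ by $o_p(n^{-1/2})$.

Both functions are bounded by the fixed square-integrable envelope $C(1+|Y|)$. Lindeberg's theorem therefore applies to $\tilde\phi$, and the weak law gives $\hat\sigma^2-\operatorname{Var}(\tilde\phi)=o_p(1)$. Slutsky's lemma completes the proof.

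For binary $Y$ and $\hat M=\mathbb 1\{\hat\mu>1/2\}$, the conditional excess absolute error is at most $2|\hat\mu-\mu|$. Hence $\mathcal E=o_p(1)$. ∎
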